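\documentclass{llncs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cx}{\le_{\mathrm{cx}}}

\title{Generalized Entropy of Stationary Random Fields
  and the Order of Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The generalized entropy of a game is the least loss per symbol with
which a stationary source can be predicted. For log-loss, the order in
which the symbols are revealed does not matter. For other losses it
does, and we determine exactly how. Each translation-invariant order of
$\Z^d$ assigns to a stationary field the law of the conditional
distribution of a symbol given its past, and this law determines the
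entropy of every game. For $d\ge2$ the orders form a Cantor set. We
prove that, over the binary alphabet, a family of laws indexed by this
set comes from a field if and only if it is continuous and has constant
mean and constant mean Shannon entropy. The field can be taken to be
mixing. We give the corresponding criterion for every finite alphabet.

We then determine, up to weak closure, the joint behaviour of the
forecasts at all sites. Consider finitely many ideal forecasters who
scan a field in different directions, each with arbitrary private side
information. They can be imitated arbitrarily well by forecasters with
no side information, scanning a single ergodic field, if and only if
their log-loss rates are equal. This includes forward and backward
prediction of a stationary sequence.
\end{abstract}

\section{Introduction}

We study online prediction of a stationary source under a general loss
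function, in the framework of \cite{VW98}, \cite{KVV04}, \cite{KVV07}.
Outcomes from a finite alphabet are revealed one at a time, and a
predictor is charged for each according to the rules of a game. Ghosh
and Nandakumar \cite{GN12} show that the least expected loss per
outcome, the \emph{generalized entropy}, is well-defined. For strongly
regular mixable games and ergodic sources, they identify it with the
almost sure rate of predictive complexity. (An earlier strong law for
general losses is due to Algoet \cite{Alg94}.) They prove a chain rule,
and point out that some properties of Shannon entropy must nevertheless
be lost. One of these is symmetry. Their chain rule is tied to one
order of the outcomes, whereas Shannon's gives the same total in every
order.

We ask what remains of this symmetry. If we know how well a source can
be predicted in some orders, what follows about the others? A sequence
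has two translation-invariant orders, forward and backward. An image has
a continuum of them, among which are the raster scans and the sweeps by
a line of irrational slope. Shannon entropy is the same for all these
orders \cite{Kie75}, and so is the error of linear prediction
\cite{HL58}. For general losses, the choice of a scan was studied by
Merhav and Weissman \cite{MW03}. The closest earlier result is due to
Cohen, Merhav and Weissman \cite{CMW07}, who use the invariance of
Shannon entropy to bound the difference between the loss rates of two
scans. Relations between different games in a single order are given in
\cite{FM94} and \cite{KVV07}, and other asymmetries between forward and
backward prediction in \cite{CEM09}. These works do not tell us whether
there are further relations between the orders.

We answer this question in three steps.

\begin{enumerate}
\item We attach to each order a \emph{forecast law}, which determines
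  the generalized entropy of all games, and we find conditions which the
  family of these laws must satisfy. We also construct a class of fields
  whose forecasts are explicit in every order at once. This occupies
  Sections 3 and 4.

\item We show that the conditions are sufficient (Theorem
  \ref{thm:main}). The realization is exact and holds for all invariant
  orders simultaneously. It follows that the generalized entropy of a
  game can be any continuous function of the order with values in an
  interval fixed by the marginal and the Shannon entropy. This is done
  in Section 5.

\item We describe the weak closure of the joint laws of a field and its
  forecasts in finitely many directions (Theorem \ref{thm:process}).
  Each forecast must be calibrated and the log-loss rates must agree,
  and there is no other constraint. The proof applies Theorem
  \ref{thm:main} to a hidden field on a larger alphabet. This is the
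  subject of Section 6.
\end{enumerate}

\section{Preliminaries}

Let $\Sigma$ be a finite alphabet and $\Delta$ the simplex of
probability vectors on it. We write $H$ for Shannon entropy, with
natural logarithms. Fix $d\ge1$, and let $B_n=\{0,\dots,n-1\}^d$ and
$C_r=\{-r,\dots,r\}^d$. Diameters are taken in the maximum norm. The
shifts of $\Sigma^{\Z^d}$ are $(T^vx)_z=x_{z+v}$, and $X_z$ are the
coordinate variables. A \emph{field} is a shift-invariant probability
measure $P$ on this space. Its Shannon entropy is
$h(P)=\lim H(X_{B_n})/n^d$. It is \emph{mixing} if
$P(A\cap T^{-z}A')\to P(A)P(A')$ as $z\to\infty$ for all events $A,A'$,
and \emph{weakly mixing} if its finite Cartesian powers are ergodic.

An \emph{order} is a translation-invariant total order $\prec$ on
$\Z^d$, and its \emph{past} is $\{z: z\prec0\}$. Two orders lie in the
same \emph{cell of level $r$} if their pasts have the same intersection
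with $C_r$. The cells generate a compact metrizable topology on the set
$\Ord_d$ of orders. The space $\Ord_1$ has two points, and $\Ord_d$ is a
Cantor set for $d\ge2$ \cite{Sik04}.

A \emph{law} on $\Delta$ is a Borel probability measure, and laws carry
the weak topology. We write $\sigma(f)=\int f\,d\sigma$ and
$M_2(\sigma)=\int\|p\|_2^2\,d\sigma(p)$. We write $\sigma\cx\rho$ if
$\sigma(f)\le\rho(f)$ for every continuous convex $f$. This relation is
closed under weak limits and implies that the means agree.

\begin{theorem}\label{thm:strassen}\cite{Str65}
We have $\sigma\cx\rho$ if and only if there are random vectors $p,y$
with laws $\sigma,\rho$ such that $\E[y\mid p]=p$.
\end{theorem}

For such a pair, the expected relative entropy of $y$ with respect to
$p$ is $\sigma(H)-\rho(H)$. Pinsker's inequality and orthogonality give
\begin{equation}\label{eq:pinsker}
\E\|y-p\|_1^2\le 2\bigl(\sigma(H)-\rho(H)\bigr),\qquad
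\E\|y-p\|_2^2=M_2(\rho)-M_2(\sigma).
\end{equation}
In particular, $\sigma\cx\rho$ and $\sigma(H)\le\rho(H)$ imply
$\sigma=\rho$. We often apply (\ref{eq:pinsker}) to the conditional
distributions of one letter given two nested $\sigma$-algebras.

We also use the multiple ergodic theorem for commuting transformations,
in the following special case.

\begin{theorem}\label{thm:multiple}\cite{FK78}, \cite{BB84}
Let $P$ be a mixing field, let $z_1,\dots,z_s\in\Z^d$ be distinct, and
let $g_1,\dots,g_s$ be bounded measurable functions. Then
$$\lim_{M\to\infty}\frac1M\sum_{N=1}^{M}
\E\prod_{i=1}^s g_i\circ T^{Nz_i}=\prod_{i=1}^s\E g_i.$$
\end{theorem}

\section{Entropy of a Game along an Order}

A game is a triple $\G=(\Sigma,\Gamma,\lambda)$, where $\Gamma$ is a
non-empty space of predictions and
$\lambda:\Sigma\times\Gamma\to[0,\infty]$ is the loss function. As in
\cite{KVV04} and \cite{GN12}, we consider only \emph{regular} games. By
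this we mean that $\Gamma$ is compact, $\lambda$ is continuous, and the
predictions all of whose losses are finite are dense in $\Gamma$. With
$0\cdot\infty=0$, put
$$\Phi(p)=\min_{\gamma\in\Gamma}\sum_{a\in\Sigma}p(a)\lambda(a,\gamma).$$
By density, $\Phi$ is an infimum of finite linear functions, so it is
concave and upper semicontinuous. By compactness it is also lower
semicontinuous. For the log-loss game, $\Phi=H$.

Suppose that the sites of $B_n$ are revealed in the order $\prec$. Since
the prediction can be optimized separately for each history, the least
expected loss is
\begin{equation}\label{eq:nstep}
H_{\G,n}(\prec)=\sum_{v\in B_n}
\E\,\Phi\bigl(P(X_v=\cdot\mid X_z,\ z\in B_n,\ z\prec v)\bigr).
\end{equation}

\begin{definition}
The \emph{forecast} of a field $P$ in the order $\prec$ is
$p^\prec=P(X_0=\cdot\mid X_z,\ z\prec0)$. Its law $\mu_\prec$ is the
\emph{forecast law}.\footnote{Laws of this kind go back to Blackwell's
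  formula for the entropy of a function of a Markov chain \cite{Bla57}.}
The family $(\mu_\prec)_{\prec\in\Ord_d}$ is the \emph{profile} of $P$.
\end{definition}

\begin{lemma}\label{lem:rate}
The generalized entropy $H_\G(\prec)=\lim H_{\G,n}(\prec)/n^d$ exists
and equals $\mu_\prec(\Phi)$. In particular, $\mu_\prec(H)=h(P)$ for
every order.
\end{lemma}
\begin{proof}
Let $\mu^r_\prec$ be the law of
$P(X_0=\cdot\mid X_z,\ z\in C_r,\ z\prec0)$. By martingale convergence,
$\mu^r_\prec\to\mu_\prec$. By Jensen's inequality, each term of
(\ref{eq:nstep}) is at least $\mu_\prec(\Phi)$, and each term with
$v+C_r\subseteq B_n$ is at most $\mu^r_\prec(\Phi)$. The other terms are
bounded and number $o(n^d)$. Let $n\to\infty$ and then $r\to\infty$. For
log-loss, the sum (\ref{eq:nstep}) is $H(X_{B_n})$ by the chain rule.
\qed
\end{proof}

Thus the profile records the entropy of every game in every order. The
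next definition lists the properties which will characterize profiles.

\begin{definition}\label{def:adm}
A family of laws $(\mu_\prec)_{\prec\in\Ord_d}$ is \emph{balanced} if
the mean $m$ of $\mu_\prec$ and the number $h=\mu_\prec(H)$ do not
depend on $\prec$. It is \emph{admissible} if it is balanced and there
are laws $\rho^r_\prec$, $r\ge1$, such that
\begin{enumerate}
\item $\rho^r_\prec$ depends only on the cell of level $r$ containing
  $\prec$, and
\item for each order, $\rho^r_\prec\cx\rho^{r+1}_\prec$ for all $r$, and
  $\rho^r_\prec\to\mu_\prec$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:adm}
\begin{enumerate}[(a)]
\item The profile of a field is admissible.
\item An admissible family is continuous on $\Ord_d$, and
  $\rho^r_\prec(H)\to h$ uniformly.
\item Over the binary alphabet, every continuous balanced family is
  admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
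(a) The mean of $\mu_\prec$ is the distribution of $X_0$. Apply Lemma
\ref{lem:rate}, and take $\rho^r_\prec=\mu^r_\prec$.

(b) The functions $\prec\mapsto\rho^r_\prec(H)$ are continuous and
decrease to the constant $h$. By Dini's theorem they converge uniformly.
Since $\rho^r_\prec\cx\mu_\prec$, inequality (\ref{eq:pinsker}) shows
that $\rho^r_\prec\to\mu_\prec$ uniformly in the Wasserstein metric. So
the limit is continuous.

(c) Identify $\Delta$ with $[0,1]$, and for $t\in\R$ let
$c_\sigma(t)=\int(y-t)_+\,d\sigma(y)$. The map $\sigma\mapsto c_\sigma$
is a bijection from the laws of mean $m$ onto the convex functions which
equal $m-t$ for $t\le0$ and vanish for $t\ge1$. Its inverse is the
second derivative. Under this map, $\cx$ becomes pointwise inequality
and weak convergence becomes uniform convergence.

For a cell $U$ of level $r$, let $c_U$ be the largest convex function
lying below all the $c_{\mu_\prec}$ with $\prec\in U$. It is at least
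$(m-t)_+$, so it corresponds to a law of mean $m$. Let $\rho^r_\prec$ be
this law for $\prec\in U$. Shrinking $U$ increases $c_U$. By continuity
and compactness, there are $\epsilon_r\to0$ such that the functions
$c_{\mu_\prec}$ in one cell of level $r$ are uniformly within
$\epsilon_r$ of each other. Hence
$c_{\mu_\prec}-\epsilon_r\le c_U\le c_{\mu_\prec}$, and
$\rho^r_\prec\to\mu_\prec$.
\qed
\end{proof}

\begin{example}
Part (c) fails for three letters when $d\ge2$. Let $m$ be uniform and
let $h$ be slightly less than $\log3$. The vectors $u$ with
$H(m+u)+H(m-u)=2h$ form a convex curve around the origin. Embed the
Cantor set $\Ord_d$ in a short arc of this curve, and let $\mu_\prec$
give mass $1/2$ to each of $m\pm u(\prec)$. This family is continuous
and balanced. A law below two different members of it is supported on
the intersection of two non-parallel segments, so it is the point mass
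$\delta_m$. Every cell contains more than one order, so the family is
not admissible.
\end{example}

\section{Fields Which Are Unilateral in Every Order}

We now construct fields whose forecasts can be written down in every
order. We start from independent letters and multiply the density by
correction factors of larger and larger range. Each factor averages to
one over whichever of its sites is revealed last.\footnote{For $d=1$
  this is a form of Ornstein's method of coupling the two end letters of
  a word given the middle; see \cite{AK92}, \cite{BGK14}. Fields which
  can be generated in several directions appear in \cite{Led78},
  \cite{Pic80}, \cite{MM12}. The removal of corners in Lemma
  \ref{lem:marg} is a weighted version of an argument of Salo
  \cite{Sal22} for subshifts.}

Let $Z_r$ be the set of all sums of subsets of $C_r$. It contains $0$
and the standard basis vectors $e_i$. If $\prec$ lies in the cell $U$ of
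level $r$, the largest element of $Z_r$ is
$$z_U=\sum_{u\in C_r,\ u\succ0}u.$$
For another cell $V$ of level $r$, we get $z_V$ from $z_U$ by replacing
some $\prec$-positive terms by their negatives. Thus $z_V\prec z_U$, and
the points $z_U$ are distinct.

Given integers $1\le r_1\le r_2\le\cdots$ and $N_n\ge n$, define
$$S_0=\{0\},\qquad S_n=\{s+N_nz:\ s\in S_{n-1},\ z\in Z_{r_n}\}.$$
These sets increase, and the diameter grows by at least $N_n$ at step
$n$. For a given order, let $v_n$ be the largest element of $S_n$. Then
$v_n=v_{n-1}+N_nz_U$, where $U$ is the cell of level $r_n$ of the order.
Hence
\begin{equation}\label{eq:nested}
S_{n-1}-v_{n-1}\subseteq S_n-v_n\subseteq\{z: z\preceq0\}.
\end{equation}
Fix $m\in\Delta$ with positive entries. Let $x^a$ denote $x$ with $x_0$
replaced by $a$.

\begin{definition}
A \emph{scheme} is a finite or infinite sequence of pairs $(S_n,F_n)$,
$n\ge1$, where the $S_n$ are as above and
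$F_n:\Sigma^{\Z^d}\to[-\frac12,\frac12]$ depends only on the sites in
$S_n$. We require that for every order, every $n$ and every $x$, the
numbers
\begin{equation}\label{eq:kernel}
p_n^\prec(a\mid x)=m(a)\prod_{k=1}^n\bigl(1+F_k(T^{-v_k}x^a)\bigr),
\qquad a\in\Sigma,
\end{equation}
sum to one.
\end{definition}

The vector $p_n^\prec$ has positive entries. It depends only on the
sites in $(S_n-v_n)\setminus\{0\}$, and on the order only through its
cell of level $r_n$. For finite $\Lambda\subset\Z^d$, put
$$Q_\Lambda(x)=\prod_{z\in\Lambda}m(x_z)\;
\prod_k\ \prod_{z:\ z+S_k\subseteq\Lambda}\bigl(1+F_k(T^zx)\bigr).$$
This is a finite product.

Write $[A]$ for the set of lattice points in the convex hull of $A$, and
call $A$ \emph{convex} if $A=[A]$. The sets $\{z\prec0\}$ and
$\{z\preceq0\}$ are convex. Indeed, a point of $[A]$ is a rational
convex combination of points of $A$, so some positive multiple of it is
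a sum of points of $A$.

\begin{lemma}\label{lem:marg}
For each scheme there is a unique field $P$ whose marginal on every
finite convex set $\Lambda$ is $Q_\Lambda$. For every order, and every
$n$ up to the length of the scheme,
\begin{equation}\label{eq:cond}
p_n^\prec=P\bigl(X_0=\cdot\mid X_z,\ z\in[S_n-v_n]\setminus\{0\}\bigr).
\end{equation}
The forecast $p^\prec$ is $p_n^\prec$ if the scheme has length $n$, and
is $\lim p_n^\prec$ if the scheme is infinite.
\end{lemma}
\begin{proof}
Let $\Lambda$ be any finite non-empty set, and let $v$ be its largest
element in some order. If $v\in z+S_k\subseteq\Lambda$, then $v$ is the
largest element of $z+S_k$, so $z=v-v_k$. By (\ref{eq:nested}), the
indices $k$ with $v-v_k+S_k\subseteq\Lambda$ form an interval
$\{0,\dots,j\}$. Therefore
\begin{equation}\label{eq:peel}
Q_\Lambda(x)=Q_{\Lambda\setminus\{v\}}(x)\;p_j^\prec(x_v\mid T^vx).
\end{equation}
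By induction, $Q_\Lambda$ is a probability distribution, and summing
over $x_v$ gives $Q_{\Lambda\setminus\{v\}}$.

Now let $\Lambda$ be convex, and let $\Lambda'$ be a strictly larger
finite set. A point of $\Lambda'\setminus\Lambda$ is strictly separated
from $\Lambda$ by a linear functional. After a small perturbation, the
functional is injective on $\Z^d$ and defines an order in which the
largest element of $\Lambda'$ is outside $\Lambda$. We remove that
element by (\ref{eq:peel}) and repeat. Thus $Q_\Lambda$ is a marginal of
$Q_{\Lambda'}$. Kolmogorov's theorem gives $P$, which is stationary
since the definition of $Q_\Lambda$ commutes with translations.

Taking $\Lambda=[S_n-v_n]$ in (\ref{eq:peel}), we have $v=0$, and $j=n$
by comparing diameters. This proves (\ref{eq:cond}), and shows that
$(p_n^\prec)$ is a martingale. For the last claim, take
$\Lambda=C_r\cap\{z\preceq0\}$ and let $r\to\infty$.
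\qed
\end{proof}

Let $P_n$ be the field given by the first $n$ terms of a scheme. The
formula for $Q_\Lambda$ yields the following property.
\begin{itemize}
\item[(A)] The fields $P$ and $P_n$ agree on each finite convex set
  which contains no translate of $S_{n+1}$.
\end{itemize}
In particular, $p_n^\prec$ has the same law under $P$ as under $P_n$.

\begin{lemma}\label{lem:mix}
The field of a finite scheme is mixing. If $d\ge2$, so is the field of
an infinite scheme.
\end{lemma}
\begin{proof}
Fix $b$. We show that the letters in $C_b$ and in $z+C_b$ become
independent as $z\to\infty$. The convex set $\Lambda=[C_b\cup(z+C_b)]$
lies within distance $b$ of the segment from $0$ to $z$. If $d\ge2$,
then $S_k$ contains $\{0,N_ke_1,N_ke_2\}$. So there is an $n$,
independent of $z$, such that $\Lambda$ contains no translate of
$S_{n+1}$. By (A), it suffices in all cases to treat a scheme of finite
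length $n$.

Choose a coordinate in which $z$ has the largest absolute value. Cut
$\Lambda$ along this coordinate into slabs of a fixed width, greater
than the diameter of $S_n$. The number of sites in a slab is bounded
independently of $z$, and each factor of $Q_\Lambda$ involves at most
two adjacent slabs. If $y_t$ denotes the letters in slab $t$, we can
therefore write
$$Q_\Lambda=\prod_t w_t(y_t,y_{t+1}),\qquad c\le w_t\le 1/c,$$
with $c>0$ independent of $z$. So $(y_t)$ is a Markov chain. Its
transition probabilities from $y$ are proportional to $w_t(y,y')g_t(y')$
for some positive $g_t$. Any row of a transition matrix is thus at least
$c^4$ times any other row, and each step contracts total variation
distance by a factor $1-c^4$. The number of slabs between $C_b$ and
$z+C_b$ tends to infinity, which proves the claim.
\qed
\end{proof}

\section{A Realization Theorem}

We now show that every admissible family is a profile. A new term of a
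scheme moves the martingales $p_n^\prec$ of all the orders at once. The
next lemma chooses this move so that no martingale overshoots its
target, and so that progress is made as long as none is close to its
target. When one of them is close, the invariance of Shannon entropy
will account for all the others.

\begin{lemma}\label{lem:step}
Consider a scheme of length $n-1$ and a level $r\ge r_{n-1}$, where
$r_0=1$. For each cell $U$ of level $r$, let $\sigma_U$ be the forecast
law of $P_{n-1}$ for orders in $U$, and let $\rho_U$ be a law with
$\sigma_U\cx\rho_U$. Put $D_U=M_2(\rho_U)-M_2(\sigma_U)$, and fix a cell
$U_0$. Then the scheme can be extended by one term, with $r_n=r$ and
$N_n$ arbitrarily large, so that the forecast laws $\sigma'_U$ of $P_n$
satisfy $\sigma_U\cx\sigma'_U\cx\rho_U$ for all $U$, and
\begin{equation}\label{eq:progress}
M_2(\sigma'_{U_0})-M_2(\sigma_{U_0})\ \ge\
\frac12\prod_U\Bigl(\frac{D_U}{2|\Sigma|}\Bigr)^2 .
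\end{equation}
\end{lemma}
\begin{proof}
\emph{Choice of directions.} Fix $U$. The law $\sigma_U$ has finite
support. By Theorem \ref{thm:strassen},
$\rho_U=\int\kappa_p\,d\sigma_U(p)$, where $\kappa_p$ has mean $p$. For
each $p$, choose a letter $a$ for which $y(a)$ has the largest variance
under $\kappa_p$, and put
$$\psi(y)=\tfrac12\bigl(y(a)-p(a)\bigr),\qquad
u=\int\psi(y)\,y\,d\kappa_p(y).$$
The entries of $u$ sum to zero, and $|u(b)|\le p(b)/2$ for every letter
$b$. The entry $u(a)$ is half the variance of $y(a)$, so
\begin{equation}\label{eq:size}
\|u\|_2\ge\frac{M_2(\kappa_p)-\|p\|_2^2}{2|\Sigma|}.
\end{equation}
The measures $(1\pm\psi)\kappa_p$ are laws with means $p\pm u$. Hence
for continuous convex $f$,
\begin{equation}\label{eq:room}
\tfrac12f(p+u)+\tfrac12f(p-u)\le\kappa_p(f).
\end{equation}
Write $p_U(x)$ for the vector $p^\prec_{n-1}(\cdot\mid x)$ with
$\prec\in U$, and $u_U(x)$ for the corresponding $u$. Define
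$$\varphi_U(x)=\frac{u_U(x)(x_0)}{p_U(x)(x_0)}\in
\bigl[-\tfrac12,\tfrac12\bigr].$$

\emph{The new term.} Let $N=N_n$ exceed both $n$ and the diameter of
$S_{n-1}$. For orders in $U$, let $w_U$ be the largest element of
$S_{n-1}$, so that $v_U=w_U+Nz_U$ is the largest element of $S_n$. Put
$$F_n=\prod_U\varphi_U\circ T^{v_U}.$$
The factor indexed by $U$ depends only on the sites in $Nz_U+S_{n-1}$.
These are disjoint subsets of $S_n$, and the one indexed by $U$ contains
$v_U$. For $\prec\in U$, formula (\ref{eq:kernel}) therefore gives
\begin{equation}\label{eq:move}
p_n^\prec=p_U+\zeta_Uu_U,\qquad
\zeta_U=\prod_{V\ne U}\varphi_V\circ T^{v_V-v_U},
\end{equation}
where $\zeta_U$ does not involve $x_0$. The entries of this vector sum
to one, so we have a scheme of length $n$.

\emph{No overshoot.} Under $P_n$, the law of $p_U$ is still $\sigma_U$
by (A). By (\ref{eq:cond}), $\E[p_n^\prec\mid p_U]=p_U$. This gives
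$\sigma_U\cx\sigma'_U$. Since $u_U$ is a function of $p_U$, it also
gives $\E[\zeta_U\mid p_U]=0$ wherever $u_U\ne0$. For convex $f$,
$$f(p_U+\zeta_Uu_U)\le\frac{1+\zeta_U}2f(p_U+u_U)
+\frac{1-\zeta_U}2f(p_U-u_U).$$
Taking expectations and using (\ref{eq:room}), we get
$\sigma'_U(f)\le\rho_U(f)$.

\emph{Progress.} Let $U=U_0$ and $\prec\in U$. By (\ref{eq:pinsker}) and
(\ref{eq:move}), the left side of (\ref{eq:progress}) is the expectation
of $\zeta_U^2\|u_U\|_2^2$ under $P_n$. This function depends only on the
convex set $[S_n-v_U]\cap\{z\prec0\}$. The only translate of $S_n$
inside $[S_n-v_U]$ is $S_n-v_U$, and it contains $0$. By (A), we may
therefore take the expectation under $P_{n-1}$, which is mixing and does
not depend on $N$. By stationarity, it equals
$$\E\Bigl[\bigl(\|u_U\|_2^2\circ T^{w_U+Nz_U}\bigr)
\prod_{V\ne U}\varphi_V^2\circ T^{w_V+Nz_V}\Bigr].$$
By Theorem \ref{thm:multiple}, the Ces\`aro limit in $N$ of this
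quantity is $\E\|u_U\|_2^2\prod_{V\ne U}\E\varphi_V^2$. For every cell
$V$, inequality (\ref{eq:size}) gives
$$\E\varphi_V^2=\E\sum_b\frac{u_V(b)^2}{p_V(b)}
\ge\E\|u_V\|_2^2\ge\Bigl(\frac{D_V}{2|\Sigma|}\Bigr)^2.$$
Hence (\ref{eq:progress}) holds for infinitely many $N$.
\qed
\end{proof}

\begin{theorem}\label{thm:main}
A family of laws $(\mu_\prec)_{\prec\in\Ord_d}$ is the profile of a
field if and only if it is admissible. Over the binary alphabet, this
holds if and only if the family is continuous and balanced. The field
can be chosen mixing if $d\ge2$, and weakly mixing if $d=1$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:adm}, it remains to realize an admissible family. Let
$m$, $h$ and $\rho^r_\prec$ be as in Definition \ref{def:adm}. We delete
the letters with $m(a)=0$, and fix an order $\prec_0$.

We build a scheme in rounds $r=1,2,\dots$, starting from the empty
scheme, whose forecast laws are $\delta_m\cx\rho^1_\prec$. In round $r$
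we apply Lemma \ref{lem:step} repeatedly, with the targets $\rho^r$ and
with $U_0$ the cell of $\prec_0$. Suppose that we did so forever. Since
$M_2\le1$, inequality (\ref{eq:progress}) shows that $\prod_UD_U\to0$.
There are finitely many cells and each $D_U$ is non-increasing, so
$D_V\to0$ for some cell $V$. By (\ref{eq:pinsker}), the forecast laws in
$V$ converge to their target $\rho^r_V$. By Lemma \ref{lem:rate},
$h(P_n)\to\rho^r_V(H)$. We can therefore end the round, after at least
one step, at an index $n$ with
\begin{equation}\label{eq:stop}
h(P_n)\le\max_\prec\rho^r_\prec(H)+\frac1r.
\end{equation}
The next round can begin, since $\rho^r_\prec\cx\rho^{r+1}_\prec$.

Let $P$ be the field of the resulting infinite scheme. Fix any order,
and let $\sigma_n$ be the law of $p_n^\prec$. By Lemma \ref{lem:marg}
and (A), $\sigma_n$ is the forecast law of $P_n$, and it converges to
the forecast law $\sigma$ of $P$. Each $\sigma_n$ lies below some
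$\rho^r_\prec$, so $\sigma\cx\mu_\prec$. By (\ref{eq:stop}) and Lemma
\ref{lem:adm}(b),
$$\sigma(H)=\lim_{n\to\infty}h(P_n)\le h=\mu_\prec(H).$$
Hence $\sigma=\mu_\prec$ by (\ref{eq:pinsker}).

For $d\ge2$, the field is mixing by Lemma \ref{lem:mix}. For $d=1$ we
add one requirement. Before step $n$, we use the mixing of $P_{n-1}$ to
choose $t_n>0$ with
$$|P_{n-1}(A\cap T^{-t_n}A')-P_{n-1}(A)P_{n-1}(A')|<1/n$$
for all events $A,A'$ depending on $C_n$, and we take $N_n>t_n+2n$. By
(A), the same inequality holds for $P$. Thus $P$ and its finite powers
are mixing along the sequence $(t_n)$, and so they are ergodic.
\qed
\end{proof}

\begin{corollary}\label{cor:finite}
Let $\prec_1,\dots,\prec_k$ be distinct orders. Any laws
$\mu_1,\dots,\mu_k$ with a common mean and a common value of $\mu_j(H)$
are the forecast laws in these orders of a weakly mixing field.
\end{corollary}
\begin{proof}
Take a level $s$ at which the orders lie in different cells. Assign
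$\mu_j$ to the cell of $\prec_j$, and $\mu_1$ to the remaining cells.
This family is admissible: take $\rho^r=\delta_m$ for $r<s$, and the
family itself for $r\ge s$.
\qed
\end{proof}

For a game $\G$, a vector $m\in\Delta$ and $0\le h\le H(m)$, let
$$I_\G(m,h)=\{\mu(\Phi):\ \mu\text{ has mean }m\text{ and }\mu(H)=h\}.$$
This is a non-empty compact interval.

\begin{corollary}\label{cor:game}
Over any finite alphabet, a function $f:\Ord_d\to\R$ is the generalized
entropy $H_\G$ of a field with marginal $m$ and Shannon entropy $h$ if
and only if $f$ is continuous and takes values in $I_\G(m,h)$. The field
can be chosen as in Theorem \ref{thm:main}.
\end{corollary}
\begin{proof}
Necessity follows from Lemmas \ref{lem:rate} and \ref{lem:adm}.
Conversely, let $\nu_0$ and $\nu_1$ attain the endpoints of the
interval. There is a continuous $t:\Ord_d\to[0,1]$ such that
$\mu_\prec=(1-t(\prec))\nu_0+t(\prec)\nu_1$ satisfies
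$\mu_\prec(\Phi)=f(\prec)$. On a cell of level $r$ where $t$ has minimum
$t_-$ and maximum $t_+$, put
$$\rho^r_\prec=(1-t_+)\nu_0+t_-\nu_1+(t_+-t_-)\delta_m.$$
Since $\delta_m\cx\nu_0$ and $\delta_m\cx\nu_1$, these laws show that
the family is admissible.
\qed
\end{proof}

\begin{example}
The absolute-loss game. Here $\Sigma=\{0,1\}$,
$\lambda(b,\gamma)=|b-\gamma|$ and $\Phi(p)=\min(p,1-p)$, so $H_\G$ is
the least error rate. Let $m$ be uniform and let
$h=H(\epsilon,1-\epsilon)$ with $0<\epsilon<1/2$. Then
$I_\G(m,h)=[\epsilon,\ h/(2\log2)]$, as in \cite{FM94}. The endpoints
are attained by symmetric laws on $\{\epsilon,1-\epsilon\}$ and on
$\{0,\frac12,1\}$.

By Corollary \ref{cor:game}, every non-empty closed subset of $\Ord_2$
is the set of best orders for some mixing binary field. For instance,
take $\epsilon=1/5$ and any sweep of irrational slope. There is a field
on which this sweep has error rate $0.2$, every other order does
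strictly worse, and all eight raster scans have error rate above $0.36$.
\end{example}

\section{Joint Behaviour of the Forecasts}

The profile describes one forecast at a time. It does not say how often
two scans disagree about a letter, or how their errors at nearby sites
are related. We now turn to such joint statistics, first at one site and
then at all sites.

The idea is to treat each forecaster's information as part of a hidden
letter, which the past will reveal. The hidden letters must not add
entropy to the field. For this, each forecaster should be able to
recover the whole hidden letter on seeing the outcome, while learning
almost nothing more beforehand. We arrange this with the harmonic
distribution, which van Dam and Hayden \cite{DH03} used to embezzle
entanglement. The ranking estimate below is theirs.

\begin{lemma}\label{lem:keys}
Let $\xi,A_1,\dots,A_k$ be random variables with finitely many values,
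and let $\epsilon>0$. On an extension of the probability space there is
a variable $Y$ with finitely many values and arbitrarily large entropy,
and there are functions $A'_1,\dots,A'_k$ of $Y$, such that $\xi$ is a
function of $Y$ and, for each $j$,
\begin{enumerate}
\item $(\xi,A'_j)$ determines $Y$, and
\item $\E\|P(\xi=\cdot\mid A'_j)-P(\xi=\cdot\mid A_j)\|_1<\epsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V=(\xi,A_1,\dots,A_k)$ take $s$ values. Let $R$ be independent of
$V$, with $P(R=i)=1/(ic_M)$ for $1\le i\le M$, where
$c_M=\sum_{i\le M}1/i$. Put $Y=(V,R)$. Its entropy is at least
$\log c_M$, which tends to infinity with $M$.

For each value of $(\xi,A_j)$, list the compatible values of $Y$ in
non-increasing order of probability. Let $K_j\le sM$ be the position of
$Y$ in its list, and put $A'_j=(A_j,K_j)$. The first property is clear.

Given $(\xi,A_j)$, the value $(v,i)$ of $Y$ has probability
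$\alpha_v/(ic_M)$, where $\sum_v\alpha_v=1$. For $t>0$, at most
$\sum_v\alpha_v/t=1/t$ pairs satisfy $\alpha_v/i\ge t$. So the $l$-th
largest of the numbers $\alpha_v/i$ is at most $1/l$, that is,
$$P(K_j=l\mid\xi,A_j)\le\frac1{lc_M}.$$
It follows that the laws of $(\xi,A_j,K_j)$ and $(\xi,A_j,R)$ are at
total variation distance at most
$$\tau=\sum_{M<l\le sM}\frac1{lc_M}\le\frac{\log s}{c_M}.$$
The expectation in the second property is
$$\sum_{x,a,l}\bigl|P(\xi=x,A_j=a,K_j=l)
-P(A_j=a,K_j=l)\,P(\xi=x\mid A_j=a)\bigr|.$$
Comparing both terms with $P(\xi=x,A_j=a)P(R=l)$ bounds it by $4\tau$.
Now take $M$ large.
\qed
\end{proof}

\begin{theorem}\label{thm:site}
Let $\prec_1,\dots,\prec_k$ be distinct orders, and let
$(\xi,\beta^1,\dots,\beta^k)$ be a random element of
$\Sigma\times\Delta^k$. Its law is a weak limit of laws of
$(X_0,p^{\prec_1},\dots,p^{\prec_k})$ under weakly mixing fields if and
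only if
\begin{enumerate}
\item $P(\xi=\cdot\mid\beta^j)=\beta^j$ for every $j$,\footnote{This
  says that the $\beta^j$ are the opinions of $k$ experts with a common
  prior and different information. Such opinions are called coherent;
  see \cite{DDM95}.} and
\item $\E H(\beta^j)$ does not depend on $j$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first condition says that
$\E[(1_{\xi=a}-\beta^j(a))\,g(\beta^j)]=0$ for all letters $a$ and
continuous $g$. So both conditions pass to weak limits. They hold for
forecasts by the definition and Lemma \ref{lem:rate}.

Conversely, assume the conditions. Let $A_j$ be the part containing
$\beta^j$ in a finite partition of $\Delta$ into sets of
$\ell^1$-diameter less than $\epsilon$. Then
$P(\xi=\cdot\mid A_j)=\E[\beta^j\mid A_j]$ is within $\epsilon$ of
$\beta^j$. Apply Lemma \ref{lem:keys} with $H(Y)\ge\log|\Sigma|+1$, and
write $b^j(Y)=P(\xi=\cdot\mid A'_j)$. Then
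$\E\|b^j(Y)-\beta^j\|_1<2\epsilon$. Put
$$\eta_j=H(Y\mid A'_j)=H(\xi\mid A'_j)=\E H(b^j(Y)),\qquad
\eta=\max_j\eta_j.$$
By the second condition and the uniform continuity of $H$ on $\Delta$,
we have $\eta-\eta_j\to0$ as $\epsilon\to0$.

We now use the values of $Y$ as an alphabet. Let $\pi$ be the
distribution of $Y$, and let $\nu_j$ be the law of
$P(Y=\cdot\mid A'_j)$. The laws
$$\mu_j=(1-t_j)\nu_j+t_j\delta_\pi,\qquad
t_j=\frac{\eta-\eta_j}{H(Y)-\eta_j}\le\eta-\eta_j,$$
all have mean $\pi$ and mean entropy $\eta$. By Corollary
\ref{cor:finite}, they are the forecast laws of a weakly mixing field
$(Y_z)$. This field has marginal $\pi$ and Shannon entropy $\eta$. When
its forecast in the order $\prec_j$ is $\pi(\cdot\mid A'_j=a)$, we have
$A'_j(Y_0)=a$ almost surely.

Let $X_z=\xi(Y_z)$. This field is weakly mixing and has entropy at most
$\eta$. By the last observation, the vector
$$\tilde p^j=P(X_0=\cdot\mid Y_z,\ z\prec_j0)$$
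equals $b^j(Y_0)$ with probability at least $1-t_j$. Its mean entropy is
$(1-t_j)\eta_j+t_jH(\xi)\ge\eta_j$. The forecast $p^{\prec_j}$ of $X$ is
a conditional expectation of $\tilde p^j$, and has mean entropy at most
$\eta$. By (\ref{eq:pinsker}),
$$\E\|p^{\prec_j}-\tilde p^j\|_1^2\le2(\eta-\eta_j).$$
So $p^{\prec_j}-b^j(Y_0)\to0$ in probability for each $j$ as
$\epsilon\to0$. Since $Y_0$ is distributed as $Y$, the theorem follows.
\qed
\end{proof}

\begin{example}
Burdzy and Pal \cite{BP21} prove that, for $0<\delta<1/2$, two
conditional probabilities of one event differ by at least $1-\delta$
with probability at most $2\delta/(1+\delta)$, and that this is sharp.
We can give any two experts equal entropies by exchanging them according
to a fair coin which both see. Apply this to the extremal examples for
$\delta'<\delta$, and let $\delta'\to\delta$. Theorem \ref{thm:site}
then shows that $2\delta/(1+\delta)$ is also the sharp bound for the
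forward and backward forecasts of a stationary ergodic binary sequence.
\end{example}

We now consider all the sites together. A unit vector $\theta\in\R^d$ is
the \emph{direction} of an order if $\theta\cdot z<0$ implies $z\prec0$.
Every order has exactly one direction.

\begin{definition}
Fix orders $\prec_1,\dots,\prec_k$. A \emph{forecasting system} is a
stationary process $(X_z,q^1_z,\dots,q^k_z)_{z\in\Z^d}$ with values in
$\Sigma\times\Delta^k$. It is
\begin{enumerate}
\item \emph{calibrated} if
  $P\bigl(X_0=\cdot\mid q^j_0,\ (X_z,q^j_z)_{z\prec_j0}\bigr)=q^j_0$ for
  every $j$,
\item \emph{balanced} if $\E H(q^j_0)$ does not depend on $j$, and
\item \emph{intrinsic} if $q^j_0=P(X_0=\cdot\mid X_z,\ z\prec_j0)$ for
  every $j$.
\end{enumerate}
\end{definition}

A calibrated system describes ideal forecasters who may receive private
side information as they scan. In an intrinsic system they have none,
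and differ only in the order of the scan.

\begin{theorem}\label{thm:process}
Suppose that $\prec_1,\dots,\prec_k$ have distinct directions
$\theta_1,\dots,\theta_k$. A forecasting system is a weak limit of
ergodic intrinsic systems if and only if it is calibrated and balanced.
\end{theorem}
\begin{proof}
Necessity follows as in Theorem \ref{thm:site}, with $g$ a continuous
function of finitely many of the conditioning variables. For
sufficiency, fix a calibrated balanced system and a large cube
$B=B_\ell$. We first imitate the system on $B$, and then tile $\Z^d$
with such blocks.

\emph{Forecasts for a block.} For $x\in\Sigma^B$, a distribution $\beta$
on $\Sigma^B$ with $\beta(x)>0$, and $b\in B$, put
$$c^j_b(x,\beta)=
\beta\bigl(X_b=\cdot\mid X_z=x_z\text{ for }z\in B,\ z\prec_jb\bigr).$$
This map is continuous on the open set where $\beta(x)>0$.

For fixed $j$, we can generate $(X_b,q^j_b)_{b\in B}$ site by site in
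the order $\prec_j$. We first draw $q^j_b$ from its conditional law, as
a function of the history and an independent uniform seed. By
calibration, we then draw $X_b$ from $q^j_b$. When all the seeds are
fixed, each $q^j_b$ is a function of the earlier letters. Let $\beta^j$
be the conditional distribution of $X_B$ given the seeds. Then, almost
surely,
$$P(X_B=\cdot\mid\beta^j)=\beta^j,\qquad
\beta^j(X_B)=\prod_{b\in B}q^j_b(X_b)>0,\qquad
c^j_b(X_B,\beta^j)=q^j_b.$$
Consequently
$\E H(\beta^j)=-\E\log\beta^j(X_B)=|B|\,\E H(q^j_0)$, which does not
depend on $j$. We put $\beta^1,\dots,\beta^k$ on one space with the
given system, by drawing each $\beta^j$ from its conditional law given
$(X_b,q^j_b)_{b\in B}$.

\emph{A field of blocks.} Choose an invertible real matrix $L$ such that
each functional $z\mapsto\theta_j\cdot Lz$ is injective on $\Z^d$.
Almost every matrix will do. These functionals define orders $\prec'_j$,
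which are distinct because the $\theta_j$ are. Let $\epsilon>0$. Apply
Theorem \ref{thm:site} to these orders and to
$(X_B,\beta^1,\dots,\beta^k)$, over the alphabet $\Sigma^B$, and then
approximate the forecasts using finite parts of the pasts. We obtain a
weakly mixing field $(\xi_t)$ of some entropy $\eta$, and finite sets
$W_j\subset\{w:\theta_j\cdot Lw<0\}$, such that
\begin{equation}\label{eq:window}
H(\xi_0\mid\xi_{W_j})\le\eta+\epsilon.
\end{equation}
Moreover, with $\hat\beta^j=P(\xi_0=\cdot\mid\xi_{W_j})$, the law of
$(\xi_0,\hat\beta^1,\dots,\hat\beta^k)$ can be made as close as we wish
to that of $(X_B,\beta^1,\dots,\beta^k)$. By the continuous mapping
theorem, we may assume that the law of
\begin{equation}\label{eq:block}
\bigl(\xi_0,\ (c^j_b(\xi_0,\hat\beta^j))_{j\le k,\ b\in B}\bigr)
\end{equation}
is within Prokhorov distance $\epsilon$ of the marginal of the given
system on $B$.

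\emph{Placing the blocks.} Rounding a large multiple of $L$ gives a
non-singular integer matrix $J$ with $\theta_j\cdot Jw\le-\sqrt d$ for
all $j$ and all $w\in W_j$. Let $g_1,\dots,g_s$ represent the cosets of
$J\Z^d$ in $\Z^d$. Take independent copies $\xi^1,\dots,\xi^s$ of the
field of blocks, and write the word $\xi^i_t$ on the cube
$\ell(g_i+Jt)+B$. These cubes tile $\Z^d$. By the choice of $J$, for
$w\in W_j$, every site carrying $\xi^i_{t+w}$ precedes every site
carrying $\xi^i_t$ in the order $\prec_j$.

The law of this array is invariant under the lattice $\ell J\Z^d$, and
it is ergodic under that lattice by weak mixing. Translate the array by
an independent uniform coset representative of the lattice, which we
call the \emph{phase}. The result is an ergodic field $X'$ of entropy
$\eta/|B|$.

Let $p^j_z$ be the forecast of $X'_z$ in the order $\prec_j$. Labelling
each site with its position modulo the translated lattice gives another
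field with the same entropy. By Lemma \ref{lem:rate} and
(\ref{eq:pinsker}), $p^j_z$ is therefore also the conditional
distribution of $X'_z$ given its past and the phase.

\emph{Comparing the forecasts.} Suppose that $z$ has position $b$ in the
cube carrying $\xi^i_t$. Let $\hat q^j_z$ be the conditional
distribution of $X'_z$ given the phase, the words $\xi^i_{t+w}$ for
$w\in W_j$, and the $\prec_j$-earlier letters of its own cube. All these
letters precede $z$, so $\hat q^j_z$ is a conditional expectation of
$p^j_z$. The position $b$ is uniform in $B$, so the chain rule and
(\ref{eq:window}) give
$$\E H(\hat q^j_z)=\frac{H(\xi_0\mid\xi_{W_j})}{|B|}
\le\frac{\eta}{|B|}+\epsilon=\E H(p^j_z)+\epsilon.$$
By (\ref{eq:pinsker}), $\E\|p^j_z-\hat q^j_z\|_1^2\le2\epsilon$.

Given the phase, the restriction of $(X',\hat q^1,\dots,\hat q^k)$ to
any cube of the tiling has the law of (\ref{eq:block}). A fixed finite
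set of sites lies inside a single cube with probability $1-O(1/\ell)$,
and the given system is stationary. Taking $\ell$ large and then
$\epsilon$ small, we make the marginal of the ergodic intrinsic system
$(X',p^1,\dots,p^k)$ on this set as close as we wish to that of the
given system.
\qed
\end{proof}

\begin{example}
The hypothesis on the directions cannot be dropped. Let $\prec_1$ and
$\prec_2$ both scan the rows of $\Z^2$ upwards, one from the left and
the other from the right. In an intrinsic binary system, $q^2_{-e_2}$ is
a function of the $\prec_1$-past of the origin. So
$\E[(X_0-q^1_0(1))\,g(q^2_{-e_2})]=0$ for continuous $g$, and this
identity passes to weak limits.

Now let the letters be independent fair bits, and mark alternate rows,
choosing the parity at random. Forecaster 1 is told each letter
independently with probability $3/4$. Forecaster 2 is told the marked
letters, and is told an unmarked letter exactly when the letter above it
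is $1$. Each announces the letter when told it, and $(\frac12,\frac12)$
otherwise. This system is calibrated and balanced. However, for
$g(q)=|q(1)-q(0)|$ the expectation above is $1/32$.
\end{example}

\end{document}
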